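# Beyond Two Thirds in Four Passes: Matching in the Semi-Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum matching in an $n$-vertex graph whose edges arrive in adversarial order. Feigenbaum et al. obtained a $(2/3-\epsilon)$-approximation for bipartite graphs in $O(\epsilon^{-1}\log\epsilon^{-1})$ passes. We give deterministic algorithms with ratio $0.651$ in three passes and $0.687>2/3$ in four. They use $O(n\log n)$ bits and constant time per edge, with a polynomial-time computation on the stored edges after each pass. The best previous three-pass ratio for bipartite graphs was $0.611$. Both ratios hold in general graphs and, with $O(n\log^2 n)$ bits, for polynomially bounded integer weights. For unweighted bipartite graphs, $k$ passes and $k^{O(1)}n\log n$ bits give ratio $1-(1+o(1))\sqrt{3/(2\pi k)}$ as $k\to\infty$.

## 1 Introduction

A semi-streaming algorithm reads the edges of a graph sequentially and has $O(n\cdot\mathrm{polylog}\,n)$ bits of memory. The model was formalized by Feigenbaum, Kannan, McGregor, Suri, and Zhang [10]. Their main theorem is a $(2/3-\epsilon)$-approximation for bipartite matching that uses $O(\epsilon^{-1}\log\epsilon^{-1})$ passes and $O(n\log n)$ bits. Passes are expensive, so one would like to know what ratio each number of passes allows.

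For one pass, Assadi, Jiang, and Xiang [2] showed that the greedy ratio $1/2$ is optimal. Two passes give $2-\sqrt2\approx0.585$ in bipartite graphs [17, 18] and, up to an arbitrarily small loss, in general graphs [4]. The best three-pass ratio we know of is $0.611$, due to Feldman and Szarf [11], and it requires a triangle-free graph. Kale and Tirodkar [14] obtain $2/3-\epsilon$ in $2/(3\epsilon)$ passes for triangle-free graphs, and in twice as many for general graphs.

With more passes, the auction algorithm of Assadi, Liu, and Tarjan [3] gives a $(1-\epsilon)$-approximation for bipartite graphs in $O(\epsilon^{-2})$ passes. The version analyzed in [19] takes $49/\epsilon^2$. Terao [21] and Chen [7] extended the $O(\epsilon^{-2})$ bound to general graphs. If the number of passes may grow with $n$, then $O(\epsilon^{-1}\log n)$ suffice [1]. In the easier vertex-arrival model, Kapralov [16] obtains $1-(1+o(1))/\sqrt{2\pi k}$ in $k$ passes. For edge arrivals and constant $k$, no ratio above $1-3^{-k}$ is possible [20].

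Our main result is that four passes suffice to exceed $2/3$, within the space bound of [10]. Theorem 1 gives ratios $0.651$ and $0.687$ in three and four passes for bipartite graphs. It also gives ratio $1-\epsilon$ in $(3/(2\pi)+o(1))\epsilon^{-2}$ passes and $\epsilon^{-O(1)}n\log n$ bits. This last bound has leading constant below $0.48$, but does not improve the exponent in [3]. Theorem 2 extends the three- and four-pass ratios to general graphs with polynomially bounded integer weights. In that setting it gives $1-1/\sqrt{2k}$ for every sufficiently large fixed $k$.

We maintain several fractional matchings, each with a different pair of capacities for the two sides of the graph. Before a pass, a minimum-cost flow merges them and decides where to leave room for new edges. During the pass, several greedy procedures fill that room. Greedy matching with unequal capacities is familiar from few-pass algorithms [4, 6, 9, 14, 18], and keeping track of many capacity ratios is in the spirit of the matching skeleton of [12]. Our contribution is the merging step and the recursion built on it. Its analysis uses the standard threshold rounding of bipartite vertex covers.

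## 2 Preliminaries

The input is a simple graph $G=(V,E)$ with $V=[n]$. Its maximum matching size is $\mu$. We write $t^+=\max(t,0)$, and measure time on a machine with $\Theta(\log n)$-bit words.

**Definition 1.** A *pass* presents every edge once, in an arbitrary order that may differ from pass to pass. The *time per edge* excludes computation before and after a pass. The space bound applies at all times.

For $f:E\to\mathbb R_{\ge0}$, let $f(v)$ be the sum of $f$ over the edges at $v$, and let $|f|=\sum_e f(e)$.

**Definition 2.** In a bipartite graph with sides $L$ and $R$, an *$(X,Y)$-matching* is a function $f:E\to\mathbb R_{\ge0}$ with $f(u)\le X$ for $u\in L$ and $f(v)\le Y$ for $v\in R$.

We use two classical facts. First, the support of a $(1,1)$-matching $f$ contains a matching of size at least $|f|$. Second, by Edmonds' theorem [8], the convex hull of the matchings of any graph is described by $f\ge0$, the constraints $f(v)\le1$, and the *odd-set constraints* $\sum_{e\subseteq U}f(e)\le(|U|-1)/2$ for all vertex sets $U$ of odd size.

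## 3 Graph Matching

### 3.1 Unweighted Bipartite Matching

Let $G=(L\cup R,E)$, and assume for now that the sides are known. The capacities used by the algorithm are fixed in advance, as follows.

**Definition 3.** A *staircase* with $r\ge0$ steps is a sequence of nonnegative rational points $(X_0,Y_0),\dots,(X_r,Y_r)$ such that
$$\alpha_i=X_i-X_{i-1}>0,\qquad \beta_i=Y_{i-1}-Y_i>0\qquad(1\le i\le r),$$
and the *thresholds* $x_i=\beta_i/(\alpha_i+\beta_i)$ increase with $i$. Its *corner* is $(X_r,Y_0)$. With $x_0=0$ and $x_{r+1}=1$, put
$$\lambda_j=x_{j+1}-x_j\quad(0\le j\le r),\qquad h_i=\frac{\alpha_i\beta_i}{\alpha_i+\beta_i},\qquad h=\sum_{i=1}^r h_i .$$

A staircase divides the capacity of each vertex into parts. For $u\in L$, let $c_0(u)=X_0$ and $c_i(u)=\alpha_i$. For $v\in R$, let $c_0(v)=Y_r$ and $c_i(v)=\beta_i$. The parts add up to $X_r$ on $L$ and to $Y_0$ on $R$.

**Definition 4.** A *plan* of depth $k$ is a finite set of nodes on levels $0,\dots,k$, with a single node, the *root*, on level $k$. Each node is labeled with a point. A node $s$ on level $\ell\ge1$ has a staircase whose corner is its label. It also has children $s_0,\dots,s_r$ on level $\ell-1$, labeled with the points of that staircase. Nodes may share children. The *value* of a node is $0$ on level $0$, and otherwise
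$$\mathrm{val}(s)=h(s)+\sum_{j=0}^r\lambda_j(s)\,\mathrm{val}(s_j).\tag{1}$$
The *mass* of the plan is $\sum_{\ell=1}^k\kappa_\ell$, where $\kappa_\ell$ is the largest $h(s)$ on level $\ell$. If the root has label $(T,T)$, the *ratio* of the plan is $\mathrm{val}(\mathrm{root})/T$, and the plan is *light* if its mass is at most $T$.

Lightness is needed only in Section 3.2. Multiplying all coordinates by a positive rational multiplies value and mass by the same number. Exchanging the two coordinates and reversing every staircase gives the *mirror image* of a plan, which has the same value and mass.

The first subroutine works on stored edges only. The variable $b_i(v)$ is the amount of part $i$ that $v$ gives to old edges.

**Algorithm 1 (Merge).** The input is a staircase and an $(X_j,Y_j)$-matching $g_j$ for each $j=0,\dots,r$. Let $\bar g(e)=\max_j g_j(e)$, and write
$$\mathrm{cost}(b_i)=h_i\sum_v \frac{b_i(v)}{c_i(v)}.$$
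Return $g,b_1,\dots,b_r$ maximizing $|g|-\sum_{i=1}^r\mathrm{cost}(b_i)$ subject to
$$0\le g(e)\le\bar g(e),\qquad 0\le b_i(v)\le c_i(v),\qquad g(v)\le c_0(v)+\sum_{i=1}^r b_i(v).\tag{2}$$

The second subroutine fills what remains of part $i$.

**Algorithm 2 (Fill).** The input is $c_i$ and $b_i$. Start with $f_i=0$, and call $c_i(v)-b_i(v)-f_i(v)$ the *room* at $v$. Make one pass. When an edge $uv$ arrives, set $f_i(uv)$ to the smaller of the rooms at $u$ and $v$, and store the edge if this amount is positive.

**Algorithm 3 (Unweighted Bipartite Matching).** The input is a graph stream and a plan of depth $k$ with integer coordinates.

1. Set $g_s=0$ for every node $s$ on level $0$.
2. For $\ell=1,\dots,k$, do the following for all nodes $s$ on level $\ell$ simultaneously.
   - (a) Apply Algorithm 1 to the staircase of $s$ and $g_{s_0},\dots,g_{s_r}$, obtaining $g,b_1,\dots,b_r$.
   - (b) In pass $\ell$, run Algorithm 2 for $i=1,\dots,r$ in parallel.
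   - (c) Set $g_s=g+f_1+\dots+f_r$.
3. Output a maximum matching among the stored edges.

We first show that merging does at least as well as the average of its inputs, even after paying for the capacity it takes.

**Lemma 1.** *The output of Algorithm 1 satisfies $|g|-\sum_i\mathrm{cost}(b_i)\ge\sum_j\lambda_j|g_j|$.*

*Proof.* Attach a multiplier $p_v\ge0$ to the last constraint of (2), and maximize over the remaining interval constraints. By linear programming duality, the optimum equals $\min_{p\ge0}\Phi(p)$, where
$$\Phi(p)=\sum_{uv\in E}\bar g(uv)(1-p_u-p_v)^++\sum_v\Big(c_0(v)p_v+\sum_{i=1}^r\big(c_i(v)p_v-h_i\big)^+\Big).$$
Lowering a coordinate $p_v>1$ to $1$ does not increase $\Phi$, so assume $p\le1$.

Draw $\xi$ uniformly from $(0,1)$, and let $J$ be the index with $x_J\le\xi<x_{J+1}$. Thus $\Pr[J=j]=\lambda_j$. Using the same $\xi$, define
$$A=\{u\in L:p_u>\xi\},\qquad B=\{v\in R:p_v>1-\xi\}.$$
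Since $g_J$ is an $(X_J,Y_J)$-matching and $g_J\le\bar g$,
$$|g_J|\le X_J|A|+Y_J|B|+\sum_{uv\in E:\ u\notin A,\ v\notin B}\bar g(uv).\tag{3}$$

We compute the expectation of the right side. An edge $uv$ appears in the last sum with probability $(1-p_u-p_v)^+$. For $u\in L$, the identity $X_J=X_0+\sum_{i=1}^r\alpha_i\mathbf 1[x_i\le\xi]$ gives
$$\mathbb E\big[X_J\mathbf 1[u\in A]\big]=X_0p_u+\sum_{i=1}^r\alpha_i(p_u-x_i)^+.$$
For $v\in R$, the identity $Y_J=Y_r+\sum_{i=1}^r\beta_i\mathbf 1[x_i>\xi]$ gives
$$\mathbb E\big[Y_J\mathbf 1[v\in B]\big]=Y_rp_v+\sum_{i=1}^r\beta_i\big(p_v-(1-x_i)\big)^+.$$
Because $\alpha_ix_i=\beta_i(1-x_i)=h_i$, these are exactly the vertex terms of $\Phi(p)$. Taking expectations in (3) therefore yields $\sum_j\lambda_j|g_j|\le\Phi(p)$. ∎

**Lemma 2.** *The output of Algorithm 2 satisfies $|f_i|+\mathrm{cost}(b_i)\ge h_i\mu$.*

*Proof.* At the end of the pass, let $y_i(v)=(b_i(v)+f_i(v))/c_i(v)$. Since $h_i(1/\alpha_i+1/\beta_i)=1$,
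$$h_i\sum_v y_i(v)=\mathrm{cost}(b_i)+|f_i|.\tag{4}$$
Once an edge has been processed, one of its endpoints has no room, and so has $y_i=1$. Applying this to the edges of a maximum matching gives $\sum_v y_i(v)\ge\mu$. ∎

**Lemma 3.** *If a node $s$ has label $(X,Y)$, then $g_s$ is an $(X,Y)$-matching and $|g_s|\ge\mathrm{val}(s)\,\mu$.*

*Proof.* We use induction on the level. Level $0$ is immediate. On a higher level,
$$g_s(v)\le c_0(v)+\sum_{i=1}^r\big(b_i(v)+f_i(v)\big)\le\sum_{i=0}^r c_i(v),$$
which is $X$ on $L$ and $Y$ on $R$. When we add Lemma 1 to Lemma 2 for $i=1,\dots,r$, the costs cancel. Hence
$$|g_s|\ge h(s)\mu+\sum_j\lambda_j|g_{s_j}|\ge\mathrm{val}(s)\,\mu.\qquad∎$$

It remains to find plans with a large ratio.

**Lemma 4.** *There are light plans of depths $3$ and $4$ with ratios at least $0.6516$ and $0.6879$, respectively.*

*Proof.* On level $1$, give a node labeled $(X,Y)$ the staircase $(0,Y),(X,0)$. Its value is $XY/(X+Y)$.

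The table defines plans $P_1,\dots,P_8$ by their root staircases. The children in the first four rows are the level-$1$ nodes just described. In the other rows they are multiples of earlier plans, with a prime denoting the mirror image. Each entry of the last column follows from (1) and the entries above it.

| Plan | Depth | Staircase | Thresholds | Children | Value $\ge$ |
|---|---|---|---|---|---|
| $P_1$ | 2 | (6,20), (12,17), (17,12), (20,6) | 1/3, 1/2, 2/3 | level 1 | 11.92 |
| $P_2$ | 2 | (5,30), (11,27), (17,19), (20,10) | 1/3, 4/7, 3/4 | level 1 | 14.236 |
| $P_3$ | 2 | (3,50), (9,46), (16,35), (20,19) | 2/5, 11/18, 4/5 | level 1 | 16.621 |
| $P_4$ | 2 | (2,100), (8,94), (15,73), (20,38) | 1/2, 3/4, 7/8 | level 1 | 18.64 |
| $P_5$ | 3 | (40,100), (62,93), (80,80), (93,62), (100,40) | 7/29, 13/31, 18/31, 22/29 | $2P_3$, $3.1P_2$, $4P_1$, $3.1P_2'$, $2P_3'$ | 65.16 |
| $P_6$ | 3 | (40,100), (58,87), (69,69), (75,50) | 13/31, 18/29, 19/25 | $2P_3$, $2.9P_2$, $3.45P_1$, $2.5P_2'$ | 55.45 |
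| $P_7$ | 3 | (20,100), (36,90), (46,69), (50,50) | 5/13, 21/31, 19/23 | $P_4$, $1.8P_3$, $2.3P_2$, $2.5P_1$ | 42.21 |
| $P_8$ | 4 | (100,200), (141,188), (168,168), (188,141), (200,100) | 12/53, 20/47, 27/47, 41/53 | $2P_7$, $1.88P_6$, $1.68P_5$, $1.88P_6'$, $2P_7'$ | 137.59 |

For example, the value of $P_8$ is at least
$$2\Big(\frac{492}{53}+\frac{540}{47}\Big)+\frac{24}{53}(2\cdot42.21)+2\Big(\frac{20}{47}-\frac{12}{53}\Big)(1.88\cdot55.45)+\frac7{47}(1.68\cdot65.16)>137.59.$$
The roots of $P_5$ and $P_8$ have labels $(100,100)$ and $(200,200)$, so these plans have the stated ratios.

To bound their mass, call $X+Y$ the size of a node labeled $(X,Y)$. In every row, each child has at most $0.85$ times the size of its parent. On levels $4,3,2,1$, the quotient of $h$ by the size is at most $0.104$, $0.129$, $0.163$, $0.25$, respectively. The root has size $2T$. Hence the mass of $P_8$ is at most
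$$2T\,(0.104+0.85\cdot0.129+0.85^2\cdot0.163+0.85^3\cdot0.25)<0.97\,T.$$
Likewise, the mass of $P_5$ is at most $2T(0.129+0.85\cdot0.163+0.85^2\cdot0.25)<0.9\,T$. ∎

**Lemma 5.** *As $k\to\infty$, there are plans of depth $k$, with $k^{O(1)}$ nodes and steps and with integer coordinates $O(k^3)$, of each of the following kinds:*

- *(a) plans of ratio at least $1-(1+o(1))\sqrt{3/(2\pi k)}$;*
- *(b) light plans of ratio at least $1-(0.703+o(1))/\sqrt k$.*

*Proof.* Use the steps $(\alpha_i,\beta_i)=(k-i,i)$ for $i=1,\dots,k-1$. Then $x_i=i/k$, every $\lambda_j$ is $1/k$, and $h=(k^2-1)/6$. The staircase with these steps and corner $(X,Y)$ consists of the points
$$(X,Y)-\Delta_j,\qquad \Delta_j=\Big(\tbinom{k-j}2,\tbinom{j+1}2\Big),\qquad 0\le j<k.$$
Each coordinate of $\Delta_j$ lies in $[0,3h]$ and has mean $h$ for uniform $j$.

Start from a root $(T,T)$, where the integer $T\le\lceil kh\rceil$ is chosen below. A node on a positive level with $\min(X,Y)\ge3h$ receives the staircase above. Every other node on a positive level receives the staircase with no steps. Identifying nodes with the same level and label leaves at most $(k+1)(T+1)^2$ nodes.

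Let $(U_t,V_t)$, for $0\le t\le k$, be the random walk that starts at $(T,T)$ and subtracts an independent uniform $\Delta_j$ at each step. Let $\tau$ be the first time that $\min(U_t,V_t)<3h$, or $k$ if there is no such time. Put $S_t=(U_t+V_t)/2$ and $D_t=(U_t-V_t)/2$.

By (1), the root has value $h\,\mathbb E\tau$. Since $S_t+th$ is a martingale, optional stopping gives
$$T-\mathrm{val}(\mathrm{root})=\mathbb ES_\tau=\mathbb E\min(U_\tau,V_\tau)+\mathbb E|D_\tau|.$$
The minimum is less than $3h$ if $\tau<k$, and equals $S_k-|D_k|$ if $\tau=k$. Also, $D_t$ is a martingale, so $\mathbb E|D_\tau|\le\mathbb E|D_k|$. Therefore
$$T-\mathrm{val}(\mathrm{root})\le3h+\mathbb E(S_k-|D_k|)^++\mathbb E|D_k|=3h+\mathbb E\max(S_k,|D_k|).\tag{5}$$

As $k\to\infty$, the vector $\Delta_j/h$ converges in distribution to $(3(1-\xi)^2,3\xi^2)$, with $\xi$ uniform on $[0,1]$. With $\eta=2\xi-1$, the increments of $(S_t,D_t)/h$ thus converge to $(-\frac34(1+\eta^2),\frac32\eta)$. These two coordinates are uncorrelated and have variances $1/20$ and $3/4$.

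The normalized increments are uniformly bounded. By the central limit theorem for triangular arrays, $(S_k-\mathbb ES_k,D_k)/(h\sqrt k)$ converges to a pair $(S,D)$ of independent centered Gaussians with these variances. The second moments are bounded, so expectations of Lipschitz functions converge as well.

For (a), take $T=\lceil(k-k^{3/4})h\rceil$. Then $S_k/(h\sqrt k)$ has bounded variance and mean tending to $-\infty$, so $\mathbb ES_k^+=o(h\sqrt k)$. The right side of (5) is $(\mathbb E|D|+o(1))h\sqrt k$, and $\mathbb E|D|=\sqrt{3/(2\pi)}$. Dividing by $T=(1-o(1))kh$ proves (a).

For (b), take $T=\lceil kh\rceil$. The mass is at most $kh\le T$, and $0\le\mathbb ES_k<1$. The right side of (5) is now $(\mathbb E\max(S,D,-D)+o(1))h\sqrt k$. The range of three numbers is half the sum of their pairwise distances. By symmetry, the expected maximum is half the expected range. Thus
$$\mathbb E\max(S,D,-D)=\frac{\mathbb E|S-D|+\mathbb E|S+D|+2\,\mathbb E|D|}4=\frac{\sqrt{4/5}+\sqrt{3/4}}{\sqrt{2\pi}}<0.703.\qquad∎$$

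**Theorem 1.** *For unweighted bipartite graphs, there are deterministic algorithms that find a $0.651$-approximate maximum matching in three passes and a $0.687$-approximate maximum matching in four passes. They use $O(n\log n)$ bits and $O(1)$ time per edge.*

*There is also a deterministic $k$-pass algorithm with ratio at least*
$$1-(1+o(1))\sqrt{\frac3{2\pi k}},$$
*using $k^{O(1)}n\log n$ bits and $k^{O(1)}$ time per edge. The $o(1)$ term depends only on $k$ and vanishes as $k\to\infty$. In all cases, the computation outside the passes takes polynomial time.*

*Proof.* Run Algorithm 3 with a plan from Lemma 4, scaled to integer coordinates, or with a plan from Lemma 5(a). Let $\rho$ be its ratio. By Lemma 3, $g_{\mathrm{root}}/T$ is a $(1,1)$-matching of size at least $\rho\mu$, supported on stored edges. So the output has at least $\rho\mu$ edges.

If the sides are not given, take two copies of $V$ as $L$ and $R$, and replace each edge $uv$ by $u_Lv_R$ and $v_Lu_R$. The result is two disjoint copies of $G$, and the output has at least $\rho\mu$ edges in one of them. We return a maximum matching among the edges of $G$ that have a stored copy.

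Each edge stored by Algorithm 2 exhausts the room at some vertex. A run therefore stores $O(n)$ edges, and it takes $O(1)$ time per edge. There is one run for each step in the plan.

Algorithm 1 is a minimum-cost flow problem on the stored edges. Direct each edge from $L$ to $R$, with capacity $\bar g(e)$ and cost $-1$. Join the source to each vertex of $L$, and each vertex of $R$ to the sink, by $r+1$ parallel arcs. At a vertex $v$, arc $0$ has capacity $c_0(v)$ and cost $0$, and arc $i\ge1$ has capacity $c_i(v)$ and cost $h_i/c_i(v)$.

By induction all capacities are integers, so there is an integral optimum. Successive shortest paths find one in polynomial time, storing a constant number of values per arc. The bounds follow because the plan has constant size in the first two cases and size polynomial in $k$ in the third. ∎

### 3.2 Weighted Matching

Now let $G$ be a general graph with positive integer weights $w(e)$, and let $M^*$ be a maximum weight matching. We begin with weights at most a constant $W$.

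We borrow three ideas. The first is graph unfolding, introduced by Kao, Lam, Sung, and Ting [15] and applied to approximate matching by Bernstein, Dudeja, and Langley [5]. The second is that small edge values have little effect on small odd sets, which is used for two passes in [4]. The third is the weight grouping of Gupta and Peng [13]. Chen [7] also combines a matching computed on stored edges with one found in the stream, by a different method.

Define a bipartite graph $\hat G$ whose sides are two copies of $V\times[W]$. We call its edges *arcs*, and write the left endpoint first. An edge $e=uv$ of $G$ gives the *bundle* of $2w(e)$ arcs
$$\big((u,t),(v,w(e)+1-t)\big),\qquad\big((v,t),(u,w(e)+1-t)\big),\qquad t=1,\dots,w(e).$$
The bundles of a matching $M$ of $G$ together form a matching of $\hat G$ with $2w(M)$ arcs.

Give the root of a plan the weight $\pi(\mathrm{root})=1$. Let each node $s$ pass $\lambda_j\pi(s)$ to its child $s_j$, and let $\pi$ of any other node be the total it receives. By (1), $\mathrm{val}(\mathrm{root})=\sum_s\pi(s)h(s)$, where the sum is over positive levels.

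**Algorithm 4 (Weighted Matching).** Run Algorithm 3 on $\hat G$ with the following changes. Throughout, $H$ is the set of edges of $G$ that have a stored arc.

1. In Algorithm 2, give each arc the minimum of $1$ and the two rooms.
2. After pass $\ell$, consider each node $s$ on level $\ell$ and each of its steps $i$. With $y_i$ as in Lemma 2, define the *deficit* of an arc $a$ with endpoints $u,v$ as
$$d_{s,i}(a)=h_i\big(1-y_i(u)-y_i(v)\big)^+.$$
Let $d(e)$ be the sum of $\pi(s)d_{s,i}(a)$ over these $s$ and $i$ and all arcs $a$ in the bundle of $e$.
3. Find a matching $N_\ell\subseteq H$ that maximizes $d(N_\ell)$. Before forming $g_s$, add $d_{s,i}(a)$ to $f_i(a)$ for every $i$ and every arc $a$ in a bundle of $N_\ell$.
4. At the end, output a maximum weight matching of $H$.

**Theorem 2.** *For general graphs with positive integer weights, there are deterministic algorithms that approximate the maximum weight matching with ratio $0.651$ in three passes, $0.687$ in four passes, and $1-1/\sqrt{2k}$ in $k$ passes for every sufficiently large fixed $k$.*

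*They use $O(n\log n)$ bits if the weights are bounded by a constant, and $O(n\log^2n)$ bits if the weights are at most $n^{O(1)}$. The time per edge is $O(1)$, and the remaining computation takes polynomial time. The implied constants depend on $k$.*

*Proof.* Take a light plan of depth $k$ and ratio $\rho$ from Lemma 4 or Lemma 5(b). In each case $\rho$ strictly exceeds the claimed ratio, since $0.703<1/\sqrt2$. It therefore suffices to come arbitrarily close to $\rho$.

Fix a large integer $q$, and let $r$ bound the number of steps in a staircase. Scale the plan so that its coordinates are integers and its root $(T,T)$ satisfies $\delta:=kr/T\le1/q^2$. Suppose first that the weights are at most a constant $W$, and run Algorithm 4.

*Claim 1: $g_{\mathrm{root}}$ is a $(T,T)$-matching of $\hat G$ of size at least $2\rho T\,w(M^*)$.*

*Proof of Claim 1.* At either endpoint $v$ of an arc $a$, we have $d_{s,i}(a)\le c_i(v)(1-y_i(v))$, because $h_i\le c_i(v)$. The right side is the room at $v$. The arcs in the bundles of $N_\ell$ are disjoint, so step 3 respects all rooms. Feasibility follows as in Lemma 3.

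An arc with positive deficit had room at both ends when it arrived, so it was stored. Thus $d$ vanishes outside $H$, and $d(N_\ell)\ge d(M^*)$.

Every arc $a$ with endpoints $u,v$ satisfies $h_i\le h_iy_i(u)+h_iy_i(v)+d_{s,i}(a)$. Sum this over the set $\hat M$ of arcs in the bundles of $M^*$, and use (4). For $f_i$ as it stands before step 3, we get
$$|f_i|+\mathrm{cost}(b_i)+\sum_{a\in\hat M}d_{s,i}(a)\ge2h_i\,w(M^*).$$
Let $F_\ell=\sum_s\pi(s)|g_s|$, with the sum over level $\ell$. Sum the last inequality over $i$, add Lemma 1, and average over $s$ with weights $\pi(s)$. Step 3 contributes $d(N_\ell)$ to $F_\ell$, so
$$F_\ell-d(N_\ell)+d(M^*)\ \ge\ F_{\ell-1}+2w(M^*)\sum_{s\text{ on level }\ell}\pi(s)h(s).$$
The left side is at most $F_\ell$. Summing over $\ell$ proves the claim.

Put $f=g_{\mathrm{root}}/T$ and $m(e)=\sum_\ell(\kappa_\ell/T)\mathbf 1[e\in N_\ell]$. Since the plan is light, $m$ is a convex combination of $N_1,\dots,N_k$ and the empty matching.

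*Claim 2: $f(a)\le\delta+m(e)$ for every arc $a$ in the bundle of $e$.*

*Proof of Claim 2.* By (2), merging gives an arc no more than its largest value at a child. Pass $\ell$ then adds at most $r$, and step 3 adds at most $\kappa_\ell\mathbf 1[e\in N_\ell]$. The claim follows by induction on the level.

*Claim 3: The output $M$ satisfies $|f|\le2(1+1/q)^2\,w(M)$.*

*Proof of Claim 3.* Consider the weighted matching linear program for $H$, keeping the vertex constraints and only those odd-set constraints with $3\le|U|\le q$. A feasible point multiplied by $q/(q+1)$ satisfies all odd-set constraints. By Edmonds' theorem, the optimum is at most $(1+1/q)w(M)$. Hence there are nonnegative dual variables $p_v$ and $z_U$ with
$$p_u+p_v+\sum_{U\supseteq e}z_U\ge w(e)\quad(e=uv\in H),\qquad \sum_vp_v+\sum_Uz_U\frac{|U|-1}2\le\Big(1+\frac1q\Big)w(M).$$

On both sides of $\hat G$, give $(v,t)$ a price equal to the length of $[0,p_v]\cap[t-1,t]$. These prices add up to at most $2\sum_vp_v$. Define the *shortfall* of an arc to be the positive part of $1$ minus its two prices.

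Fix $e=uv\in H$. The price of $(v,w(e)+1-t)$ equals the length of $[w(e)-p_v,w(e)]\cap[t-1,t]$. So the shortfall of the arc from $(u,t)$ is at most the length of the part of $[t-1,t]$ outside $[0,p_u]\cup[w(e)-p_v,w(e)]$. The other half of the bundle is symmetric. Thus the shortfalls in the bundle total at most
$$2\big(w(e)-p_u-p_v\big)^+\le2\sum_{U\supseteq e}z_U.$$

On every arc, the two prices and the shortfall add up to at least $1$. Multiply by $f(a)$ and sum over the arcs. Since $f$ is a $(1,1)$-matching, Claim 2 and the odd-set constraints for $m$ give
$$|f|\le2\sum_vp_v+2\sum_Uz_U\sum_{e\in H,\ e\subseteq U}\big(\delta+m(e)\big)\le2\sum_vp_v+2\sum_Uz_U\frac{|U|-1}2\big(1+\delta|U|\big).$$
As $\delta|U|\le1/q$, the claim follows.

By Claims 1 and 3, the ratio is at least $\rho'=\rho/(1+1/q)^2$.

For the space bound, note that each arc stored in a run either receives a full unit or exhausts a room. So a run stores at most $(T+2)nW=O(n)$ arcs. A minimum-cost flow needs no denominators beyond those of its capacities, and step 3 multiplies the common denominator by a constant in each pass. All numbers therefore have $O(\log n)$ bits. Maximum weight matchings in $H$ take polynomial time and $O(n)$ words. This proves the theorem for bounded weights.

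For larger weights, let the *class* of $e$ be $\lfloor\log_qw(e)\rfloor$. Do the following in parallel for each residue $\sigma$ modulo $q$.

1. Discard the classes congruent to $\sigma$. The other classes form *groups* of at most $q-1$ consecutive classes.
2. In a group with lowest class $c$, replace $w(e)$ by $\lfloor w(e)q^{1-c}\rfloor\in[q,q^q]$, and run Algorithm 4 with $W=q^q$.
3. Scan the resulting matchings from the heaviest group to the lightest, keeping each edge that meets no edge already kept.

Return the best of the $q$ results.

For some $\sigma$, step 1 retains a $1-1/q$ fraction of $w(M^*)$. The rounding in step 2 loses at most another factor $1-1/q$. In step 3, a kept edge $e$ excludes at most two edges from the group $j$ places below its own, each of weight at most $q^{-j}w(e)$. It thus excludes total weight at most $2w(e)/(q-1)$. The final ratio is at least
$$\rho'\Big(1-\frac1q\Big)^2\,\frac{q-1}{q+1},$$
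which tends to $\rho$ as $q$ grows. There are $O(\log n)$ copies of Algorithm 4, and each edge goes to fewer than $q$ of them. The space and time bounds follow. ∎

## 4 Conclusion

Four passes and $O(n\log n)$ bits suffice to find more than two thirds of a maximum matching, in bipartite and general graphs alike. We do not know whether three passes suffice. The plans of Lemma 4 were kept small so that they can be checked by hand, and we do not claim that they are optimal. For large $k$, our loss is still of order $1/\sqrt k$. It would be interesting to determine the best possible loss for edge arrivals, and to compare it with the $1/\sqrt{2\pi k}$ achieved for vertex arrivals.
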